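\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The sharp mesh condition for quadratic variations of stochastic differential equations driven by fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quadratic variations, taken along a filter, of the solution of a stochastic differential equation with additive fractional noise, observed at $n$ points with mesh $n^{-\alpha}$. For every Hurst index $H\in(0,1)$ we find the critical exponent above which the central limit theorem holds and below which it can fail. The drift may be H\"older continuous, measurable or a distribution, and the observation window may grow with $n$. For the drifts considered by Gairing, Imkeller, Shevchenko and Tudor the critical exponent is $\max\{\frac12,\frac1{4-4H}\}$, and it is the same for bounded measurable drifts. For bounded drifts that are Lipschitz in time and space and filters of order at least two it is $\frac14$. The results are applied to the estimation of $H$.
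\end{abstract}

\vskip0.3cm
{\bf 2020 AMS Classification Numbers:} 60G22, 60F05, 60H10, 62M09.

\vskip0.3cm
{\bf Key Words and Phrases:} fractional Brownian motion; quadratic variation; irregular drift; central limit theorem; Hurst index.

\section{Introduction}

The Hurst index $H$ of a fractional Brownian motion (fBm) $B^H$ governs both the roughness and the memory of its paths. It is commonly estimated from sums of squared increments taken along a filter, whose asymptotic normality is classical \cite{IL,Coe}. When the observed system is also subject to a force, a natural model is the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
X_t=x+\int_0^t f(s,X_s)\,ds+B^H_t,\qquad t\ge0,
\end{equation}
with an unknown drift $f$. Suppose that $X$ is observed at the times $j\Delta$, $j\le n$, where $\Delta=n^{-\alpha}$. The question of this paper is how large $\alpha$ has to be for the quadratic variations of $X$ to obey the same central limit theorem as those of $B^H$.

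Gairing, Imkeller, Shevchenko and Tudor \cite[Theorems 3 and 4]{GIST} gave sufficient conditions when $f\in C_b^{0,1}$, that is, when $f$ is bounded and continuous with a bounded continuous derivative in space. Their conditions are
\begin{equation}\label{eq:old}
\alpha>\frac1{2-2H}\ \text{ if }H<\tfrac12,\qquad\quad
\alpha\ge1\text{ and }\alpha>\max\Big\{\frac{2H-1}{2-2H},\frac1{4-4H}\Big\}\ \text{ if }H\ge\tfrac12 .
\end{equation}
More is known on a fixed interval, which corresponds to $\alpha=1$. Following Berzin and Le\'on \cite{BL}, Kubilius and Skorniakov \cite{KS} proved asymptotic normality for second order increments, $H>\frac12$ and an autonomous Lipschitz drift, also with multiplicative noise. Yamagishi \cite{Yam} obtained an asymptotic expansion for smooth coefficients, and power variations of processes controlled by an fBm are treated in \cite{LT,LW}. On a fixed interval one can also appeal to Girsanov's theorem, which applies to autonomous drifts of H\"older--Besov regularity $\beta>1-\frac1{2H}$ (see \cite{CG}). On growing windows, Brouste and Iacus \cite{BI} study the Gaussian case of a linear drift, and conditions of the form $n\Delta^k\to0$ are classical for ergodic Brownian diffusions \cite{FZ,Kes}. To our knowledge the optimal condition for \eqref{eq:sde} has not appeared in the literature.

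We determine it for drifts with regularity $\theta\in[0,1]$ in time and $\beta\in(\frac12-\frac1{2H},1]$ in space. For a filter $a$ of order $M(a)$ the critical exponent is
\[
\alpha^*=\max\Big\{\frac1{2+2\theta},\ \frac1{4\,(1-H+\min\{\theta,\beta H,M(a)-1\})}\Big\}.
\]
The central limit theorem holds uniformly over bounded sets of drifts if and only if $\alpha>\alpha^*$, and for $\alpha<\alpha^*$ it fails for a single drift. In the setting of \cite{GIST} this replaces \eqref{eq:old} by
\[
\alpha>\max\Big\{\frac12,\frac1{4-4H}\Big\}.
\]
This condition is strictly weaker for every $H\ne\frac34$, the bound cannot be lowered, and it suffices that $f$ be bounded and measurable. The result also gives more on the unit interval. There, for second order increments and an autonomous drift, it requires only $\beta>\max\{1-\frac3{4H},\frac12-\frac1{2H}\}$.

The main difficulty is the sum of the products of the increments of the drift with those of the noise. We show that it is as small as the sum of the squared increments of the drift, up to a logarithm and negligible fluctuations, unless $f$ oscillates in time in step with the grid. The reason is that a certain integrated conditional covariance is an exact square (Lemma~\ref{lem:gauss}, part 3). We use this identity at every dyadic scale between $\Delta$ and $1$. We never look further than one time unit into the past, so no ergodicity is needed. The dyadic conditioning itself is borrowed from McLeish's mixingales \cite{McL} and L\^e's stochastic sewing lemma \cite{Le}. The device of replacing the drift by its conditional expectation is taken from \cite{Ger,GG}.

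Section~\ref{sec:prel} fixes the notation and recalls the limit theorem for the fBm. Section~\ref{sec:sde} contains the main results, their proofs and the counterexamples. Section~\ref{sec:est} deals with the estimation of $H$. The Appendix contains the a priori estimate needed for distributional drifts.

\section{Preliminaries: Filters and variations of fractional Brownian motion}\label{sec:prel}

Let $H\in(0,1)$, and let $W$ be a two-sided Brownian motion with respect to a filtration $(\F_t)_{t\in\R}$. We write $B=B^H$ in the Mandelbrot--Van Ness form
\[
B_t=\int_\R\big(K(t-w)-K(-w)\big)\,dW_w,\qquad K(y)=c_H\,y^{H-1/2}1_{\{y>0\}},
\]
where $c_H>0$ is such that $\E B_1^2=1$. We denote by $\E_u$ the conditional expectation given $\F_u$ and by $\|\cdot\|_q$ the norm of $L^q(\Omega)$. For $0\le u<s$ the variable
\[
B_s-\E_uB_s=\int_u^sK(s-w)\,dW_w
\]
is independent of $\F_u$ and has variance $v(s-u)$, where $v(r)=c_H^2r^{2H}/(2H)$.

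A \emph{filter} is a non-zero vector $a=(a_0,\dots,a_p)$ with $\sum_ia_i=0$. Its \emph{order} $M(a)$ is the least $l$ with $\sum_ia_ii^l\ne0$. For a process $X$ put $\Delta_aX_j=\sum_ia_iX_{(i+j)\Delta}$. Then $\Var(\Delta_aB_j)=\sigma_a\Delta^{2H}$ with $\sigma_a>0$. As in \cite{GIST}, the \emph{quadratic $a$-variation} of $X$ is
\[
V_n(X)=V(a,n,\Delta,X)=\frac1n\sum_{j=1}^{n-p}\Big(\frac{(\Delta_aX_j)^2}{\sigma_a\Delta^{2H}}-1\Big).
\]
Let $\rho_a$ be the correlation function of the stationary sequence $(\Delta_aB_j)_j$. The following result is contained in \cite{IL,Coe}.

\begin{theorem}\label{th:fbm}
If $M(a)>H+\frac14$, then $\sigma_H:=2\sum_{j\in\mathbb Z}\rho_a(j)^2$ is finite, $\sqrt n\,V_n(B)$ is bounded in $L^2$, and it converges in law to the normal law $N(0,\sigma_H)$. For finitely many such filters the convergence holds jointly, towards a centered Gaussian vector.
\end{theorem}

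We attach to $a$ the number $\mu=\min\{M(a),2\}$, the partial sums $b_i=a_0+\dots+a_i$ and the functions
\[
k_a(y)=\sum_{i=0}^pa_i1_{\{y\le i\}},\qquad c_a(y)=-\frac12\sum_{i=0}^pa_i|y-i|^{2H}.
\]
The function $k_a$ equals $-b_i$ on $(i,i+1]$ and vanishes outside $(0,p]$. For absolutely continuous $G$ we have $\int k_aG'=\sum_ia_iG(i)$. In particular $\int k_a=0$ when $\mu=2$. The covariance of the fBm gives $\sigma_a=\sum_ia_ic_a(i)$ and
\begin{equation}\label{eq:cov}
\E[(B_s-B_u)\Delta_aB_j]=\Delta^{2H}\big(c_a(s/\Delta-j)-c_a(u/\Delta-j)\big).
\end{equation}

\section{Stochastic differential equations with additive fractional noise}\label{sec:sde}

\subsection{Drifts and solutions}

Let $P_v$ denote convolution with the centered Gaussian density of variance $v$. For $g$ defined on $\R$ put $|g|_0=\sup|g|$ and
\[
|g|_\beta=|g|_0+\sup_{y\ne z}\frac{|g(y)-g(z)|}{|y-z|^\beta}\quad(0<\beta\le1),\qquad
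|g|_\beta=\sup_{0<v\le1}v^{-\beta/2}|P_vg|_0\quad(\beta<0).
\]
For $\beta<0$ this is the norm of the Besov space $B^\beta_{\infty,\infty}$, and $g$ may be a tempered distribution. Throughout the paper
\begin{equation}\label{eq:range}
0\le\theta\le1,\qquad \frac12-\frac1{2H}<\beta\le1 .
\end{equation}
Let $\CC^{\theta,\beta}$ be the space of measurable drifts such that
\[
\|f\|_{\theta,\beta}=\sup_{t\ge0}|f(t,\cdot)|_\beta+\sup_{s\ne t}\frac{|f(t,\cdot)-f(s,\cdot)|_{\beta\wedge0}}{|t-s|^\theta}<\infty .
\]
Thus $\CC^{0,0}$ consists of all bounded Borel functions, $\CC^{0,1}$ contains $C_b^{0,1}$, and for an autonomous drift one may take $\theta=1$.

For $\beta\ge0$, a \emph{solution} is any continuous $(\F_t)$-adapted process satisfying \eqref{eq:sde}. For $\beta<0$, a solution is a pair $(X,B)$ which is a limit point in law, as $v\downarrow0$, of the corresponding pairs for the regularized drifts $P_vf$. Such limit points exist by \eqref{eq:occ} below and Kolmogorov's tightness criterion. This is the usual construction of weak solutions, and \eqref{eq:range} is the usual range for it, see \cite{ART,GG}. Uniqueness is not required. In all cases we write $Y=X-x-B$.

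\subsection{The central limit theorem and its critical mesh}

Define
\begin{equation}\label{eq:exponents}
\eta=\min\{\theta,\beta H,\mu-1\},\qquad\gamma=1-H+\eta,\qquad\kappa=\min\{2\gamma,1+\theta\},\qquad\alpha^*=\frac1{2\kappa}.
\end{equation}
By \eqref{eq:range} we have $0<\gamma\le1$, $\eta>-\frac12$ and $\gamma+\eta>0$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $H\in(0,1)$, let $a$ be a filter with $M(a)>H+\frac14$, assume \eqref{eq:range}, and let $\Delta=n^{-\alpha}$ with $\alpha>0$.
\begin{enumerate}
\item If $\alpha>\alpha^*$, then for every $f\in\CC^{\theta,\beta}$ and every solution $X$,
\begin{equation}\label{eq:clt}
\sqrt n\,V(a,n,\Delta,X)\stackrel{(d)}{\to}N(0,\sigma_H).
\end{equation}
This remains true if $f$ and $X$ depend on $n$, as long as $\|f\|_{\theta,\beta}$ stays bounded.
\item If $\alpha\le\alpha^*$, then \eqref{eq:clt} fails for some sequence of smooth drifts $f_n$ which is bounded in $\CC^{\theta,\beta}$.
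\item If $\alpha<\alpha^*$, then there is a single $f\in\CC^{\theta,\beta}$ for which $\sqrt n\,V(a,n,\Delta,X)$ is not tight. For $(\theta,\beta)=(0,1)$ it can be chosen in $C_b^{0,1}$.
\end{enumerate}
\end{theorem}

The first part follows from an estimate in which $n$ and $\Delta$ are unrelated.

\begin{theorem}\label{th:bound}
Let $H,a,\theta,\beta$ be as in Theorem~\ref{th:main}, and put $\delta=\min\{\gamma,\frac12,2\mu-2H-\frac12\}>0$. For every solution with drift $f\in\CC^{\theta,\beta}$, every $n>p$ and every $\Delta\in(0,\frac12]$,
\[
\|V_n(X)-V_n(B)\|_2\le C\log(1/\Delta)\big(\Delta^\kappa+n^{-1/2}\Delta^\delta\big).
\]
The constant $C$ depends only on $H,a,\theta,\beta$ and an upper bound for $\|f\|_{\theta,\beta}$.
\end{theorem}

Some special cases are listed below, always for filters with $M(a)>H+\frac14$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
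drift & order of $a$ & $\alpha^*$\\\hline
$C_b^{0,1}$, or bounded and measurable & any & $\max\{\frac12,\frac1{4-4H}\}$\\
bounded and Lipschitz in $(t,x)$ & $1$ & $\frac1{4-4H}$\\
bounded and Lipschitz in $(t,x)$ & $\ge2$ & $\frac14$\\
$\CC^{1,\beta}$ & $\ge2$ & $\frac1{4(1-H+\beta H)}$
\end{tabular}
\end{center}

\begin{remark}
The drift $\sin(x+t)$ is simulated in \cite{GIST} with $H=0.98$ and $a=(1,-2,1)$. In that case \eqref{eq:old} asks for $\alpha>24$, whereas $\alpha>\frac14$ is enough. At the other end of the scale, a Dirac mass has $\beta=-1$. It is covered when $H<\frac13$, with the condition $\alpha>\frac1{4-8H}$.
\end{remark}

\begin{remark}
At $\alpha=\alpha^*$ the theorem says that \eqref{eq:clt} is not uniform in the drift. We make no claim about individual drifts at this single value.
\end{remark}

\subsection{Auxiliary results on conditional expectations}\label{sec:aux}

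We make two reductions for the proof of Theorem~\ref{th:bound}. First, if $\beta H>\eta$, then $\eta\ge0$ and $\CC^{\theta,\beta}$ embeds in $\CC^{\theta,\eta/H}$. Replacing $\beta$ by $\eta/H$ does not change \eqref{eq:exponents}, so we assume that
\[
\eta=\beta H,\qquad\text{and we put }\eta_0=\eta\wedge0 .
\]
Note that $\eta\le\theta$, and that $\eta\le0$ if $\mu=1$. Second, if $\beta<0$, then $\|P_vf\|_{\theta,\beta}\le\|f\|_{\theta,\beta}$, and by Fatou's lemma it is enough to treat $P_vf$. Hence we assume that $f$ is \emph{regular}, by which we mean bounded, and continuous in space unless $\beta=0$.

The symbol $\lesssim$ hides constants with the dependence stated in Theorem~\ref{th:bound}. They may also depend on a moment exponent $q\in[2,\infty)$. For $\beta<0$ they do not depend on $\sup|f|$. We write $L=\log(1/\Delta)$. We shall often use $\partial_vP_v=\frac12\partial^2P_v$ and the standard bounds, valid for $v$ in a bounded interval,
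\begin{equation}\label{eq:heat}
|P_vg|_0\lesssim v^{(\beta\wedge0)/2}|g|_\beta,\qquad|\partial^lP_vg|_0\lesssim v^{(\beta-l)/2}|g|_\beta\quad(1\le l\le4).
\end{equation}

Fix $j\ge1$ and put
\[
t=j\Delta,\quad J=[t,t+p\Delta],\quad Z=\Delta_aB_j,\quad k(s)=k_a(s/\Delta-j),\quad C_u(s)=\E[(B_s-\E_uB_s)Z].
\]
Then $\Delta_aY_j=\int k(s)f(s,X_s)\,ds$. The pair $(B_s-\E_uB_s,\,Z-\E_uZ)$ is Gaussian and independent of $\F_u$. For $0\le u<s$, a bounded Borel function $g$ and an $\F_u$-measurable $y$, Gaussian integration by parts therefore gives
\begin{equation}\label{eq:ibp}
\E_u\big[g(y+B_s-\E_uB_s)Z\big]=P_{v(s-u)}g(y)\,\E_uZ+\partial P_{v(s-u)}g(y)\,C_u(s).
\end{equation}

The first lemma concerns the noise only. Its last part is the cancellation on which the paper rests.

\begin{lemma}\label{lem:gauss}
Let $u=t-r$ with $\Delta\le r\le t$, and let $s\in J$. Then
\begin{enumerate}
\item $\|\E_uZ\|_q\lesssim\Delta^\mu r^{H-\mu}$ and $\|\E_u(B_s-B_t)\|_q\lesssim\Delta r^{H-1}$;
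\item $|C_u(s)-\Delta^{2H}c_a(s/\Delta-j)|\lesssim\Delta^\mu r^{2H-\mu}$;
\item $0\le\int k(s)C_u(s)\,ds\lesssim\Delta^{2\mu}r^{2H+1-2\mu}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $Z=\int\psi\,dW$ with $\psi(w)=\sum_ia_iK(t+i\Delta-w)$. Put
\[
\phi(w)=\int k(s)K(s-w)\,ds=\frac{c_H}{H+1/2}\sum_ia_i(t+i\Delta-w)_+^{H+1/2}.
\]
Then $\phi'=-\psi$. By Taylor's formula, for $y\ge\Delta$,
\[
|\psi(t-y)|\lesssim\Delta^\mu y^{H-1/2-\mu},\quad|\phi(t-y)|\lesssim\Delta^\mu y^{H+1/2-\mu},\quad\Delta^{2H}|c_a(-y/\Delta)|\lesssim\Delta^\mu y^{2H-\mu}.
\]
The variable $\E_uZ$ is centered Gaussian with variance $\int_r^\infty\psi(t-y)^2dy$. This gives the first bound of part 1. The second follows in the same way from $|K(s-t+y)-K(y)|\lesssim\Delta y^{H-3/2}$.

For part 2 write $C_u(s)=\E[(B_s-B_u)Z]-\E[(B_s-B_u)\E_uZ]$. Apply \eqref{eq:cov} to the first term, and the Cauchy--Schwarz inequality and part 1 to the second. Finally, by Fubini's theorem,
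\[
\int k(s)C_u(s)\,ds=\int k(s)\int_u^\infty K(s-w)\psi(w)\,dw\,ds=-\int_u^\infty\phi\phi'=\frac12\phi(u)^2 .\qedhere
\]
\end{proof}

The next lemma contains a priori bounds of a known type, compare \cite{ART,GG}.

\begin{lemma}\label{lem:apriori}
Put $F_s=f(s,X_s)$. For $0\le u<s\le u+p+1$ and $u\le w\le\frac{u+s}2$,
\[
\|\E_uF_s\|_q\lesssim(s-u)^{\eta_0},\qquad\|\E_wF_s-\E_uF_s\|_q\lesssim(s-u)^\eta,\qquad\|Y_s-\E_uY_s\|_q\lesssim(s-u)^{1+\eta}.
\]
Moreover $\|\Delta_aY_j\|_q\lesssim\Delta^{1+\eta}$.
\end{lemma}

\begin{proof}
The case $\beta<0$ is treated in the Appendix. Let $\beta\ge0$. Then $|F_s|\lesssim1$ and $\|X_s-X_u\|_q\lesssim(s-u)^H$, so that
\[
\|F_s-\E_uF_s\|_q\le2\|F_s-f(s,X_u)\|_q\lesssim(s-u)^\eta .
\]
The three displayed bounds follow. The last claim is clear if $\eta=0$. If $\eta>0$, then $\mu=2$, so $\Delta_aY_j=\int k(s)(F_s-F_t)\,ds$, and $\|F_s-F_t\|_q\lesssim\Delta^\theta+\Delta^\eta\lesssim\Delta^\eta$ on $J$.
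\end{proof}

We now estimate the product of the increments of the drift and of the noise. For later use we allow a function $g$ different from $f$, and put
\[
\xi_j(g)=\Delta^{-2H}Z\int k(s)g(s,X_s)\,ds .
\]
We call $r$ a \emph{scale} if $r=2^m\Delta\le1$ for an integer $m\ge0$. There are $O(L)$ scales. The largest one is denoted by $r_*$, and $r_*>\frac12$.

\begin{lemma}\label{lem:key}
Let $\vartheta\in[\theta,1]$, and let $g$ be regular with $\|g\|_{\vartheta,\beta}\lesssim1$. Put
\[
\tau(r)=\Delta r^{\eta-1}+\Delta^\vartheta r^{\eta_0},\qquad e(r)=\Delta r^{-H}\tau(r)+1_{\{\mu=1\}}\Delta^{2-2H}r^{\eta+H-1}.
\]
Then for every scale $r\le t$,
\[
\|\E_{t-r}\xi_j(g)\|_2\lesssim L(\Delta^{2\gamma}+\Delta^{1+\vartheta})+e(r).
\]
\end{lemma}

\begin{proof}
For $u\le s$ put $X^u_s=x+B_s+\E_uY_s$. Write $\xi=\xi_j(g)$. For $u\le t$ let $\xi^u$ be the same expression with $X^u_s$ in place of $X_s$.

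\emph{Step 1: distances below the mesh.} Fix $s\in J$, and put $u_0=t-\Delta$, $h_i=2^{-i}(s-u_0)$ and $u_i=s-h_i$. Apply \eqref{eq:ibp} at time $u_{i+1}$ to $X_s^{u_{i+1}}$ and to $X_s^{u_i}$. The two values of $y$ differ by $\E_{u_{i+1}}Y_s-\E_{u_i}Y_s$, which is $O(h_i^{1+\eta})$ in $L^4$ by Lemma~\ref{lem:apriori}. Also $|C_{u_{i+1}}(s)|\lesssim h_i^H\Delta^H$ by the Cauchy--Schwarz inequality. Hence \eqref{eq:heat} gives
\[
\big\|\E_{u_{i+1}}\big[(g(s,X_s^{u_{i+1}})-g(s,X_s^{u_i}))Z\big]\big\|_2\lesssim h_i^{1+\eta}\big(h_i^{\eta-H}\Delta^H+h_i^{\eta-2H}h_i^H\Delta^H\big)\lesssim h_i^{\gamma+\eta}\Delta^H .
\]
Recall that $\gamma+\eta>0$. If $g(s,\cdot)$ is continuous, then $g(s,X_s^{u_i})Z\to g(s,X_s)Z$ in $L^2$, and summation over $i$ yields
\begin{equation}\label{eq:below}
\big\|\E_{u_0}\big[(g(s,X_s)-g(s,X_s^{u_0}))Z\big]\big\|_2\lesssim\Delta^{H+\gamma+\eta}.
\end{equation}
For $\beta=0$ the constant depends on $g$ only through its supremum. The Borel functions bounded by $1$ that satisfy \eqref{eq:below} with a given constant form a class closed under pointwise limits. So \eqref{eq:below} extends from continuous to Borel functions. Integrating over $s$ we obtain
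\begin{equation}\label{eq:step1}
\|\E_{t-\Delta}(\xi-\xi^{t-\Delta})\|_2\lesssim\Delta^{2\gamma}.
\end{equation}

\emph{Step 2: the cancellation.} Let $r\le t$ be a scale and $u=t-r$. For processes $\Phi,\Psi$ on $J$ put
\[
\mathcal T(\Phi,\Psi)=\Delta^{-2H}\int k(s)\big(\Phi_s\,\E_uZ+\Psi_s\,C_u(s)\big)ds .
\]
Suppose that for some $A>0$ and all $s\in J$,
\begin{equation}\label{eq:hyp}
\|\Phi_s-\Phi_t\|_4+r^H\|\Psi_s-\Psi_t\|_4\lesssim A\tau(r),\qquad1_{\{\mu=1\}}\|\Phi_s\|_4+r^H\|\Psi_s\|_4\lesssim Ar^\eta .
\end{equation}
We claim that $\|\mathcal T(\Phi,\Psi)\|_2\lesssim Ae(r)$. We may take $A=1$, and we use Lemma~\ref{lem:gauss} throughout.

If $\mu=1$, the term with $\Phi$ is $O(\Delta^{2-2H}r^{\eta+H-1})$. If $\mu=2$, we can replace $\Phi_s$ by $\Phi_s-\Phi_t$, which gives the bound $\Delta^{3-2H}r^{H-2}\tau(r)\le\Delta r^{-H}\tau(r)$.

Consider the term with $\Psi$. If $\mu<2H$, then $\mu=1$ and $|C_u(s)|\lesssim\Delta r^{2H-1}$, so this term is again $O(\Delta^{2-2H}r^{\eta+H-1})$. If $\mu\ge2H$, then $|C_u(s)|\lesssim\Delta^{2H}$. We write $\Psi_s=(\Psi_s-\Psi_t)+\Psi_t$ and apply part 3 of Lemma~\ref{lem:gauss} to the second summand. This gives the bound
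\[
\Delta r^{-H}\tau(r)+\Delta^{2\mu-2H}r^{\eta+H+1-2\mu}.
\]
For $\mu=1$ this is $e(r)$. For $\mu=2$ the last term is at most $\Delta^2r^{\eta-H-1}\le e(r)$. The claim is proved.

\emph{Step 3: distances above the mesh.} Keep $u=t-r$, and put $G_l(s,\cdot)=\partial^lP_{v(s-u)}g(s,\cdot)$ for $l=0,1,2$. By \eqref{eq:heat} we have $|G_l|\lesssim r^{\eta-lH}$ on $J\times\R$ for $l=1,2$, and also for $l=0$ if $\mu=1$. If a process $z$ satisfies $\|z_s-z_t\|_8\lesssim\Delta r^{H-1}$ on $J$, then
\begin{equation}\label{eq:osc}
\|G_l(s,z_s)-G_l(t,z_t)\|_8\lesssim r^{-lH}\tau(r),\qquad l=0,1,2 .
\end{equation}
Indeed, by \eqref{eq:heat}, the change of $g(s,\cdot)$ costs $\Delta^\vartheta r^{\eta_0-lH}$, the change of the variance costs $\Delta r^{2H-1}\cdot r^{\eta-(l+2)H}$, and the change of $z$ costs $\Delta r^{H-1}\cdot r^{\eta-(l+1)H}$.

Let $y_s=\E_uX_s$. By Lemmas~\ref{lem:gauss} and~\ref{lem:apriori} and $\eta_0>H-1$,
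\[
\|y_s-y_t\|_8\lesssim\Delta r^{H-1}+\Delta r^{\eta_0}\lesssim\Delta r^{H-1}.
\]
By \eqref{eq:ibp}, $\E_u\xi^u=\mathcal T(G_0(\cdot,y),G_1(\cdot,y))$, and \eqref{eq:hyp} holds with $A=1$. Thus
\begin{equation}\label{eq:frozen}
\|\E_{t-r}\xi^{t-r}\|_2\lesssim e(r).
\end{equation}
Suppose next that $2r\le1\wedge t$, and put $d_s=\E_uY_s-\E_{t-2r}Y_s$. Lemma~\ref{lem:apriori} gives $\|d_s\|_8\lesssim r^{1+\eta}$ and $\|d_s-d_t\|_8\lesssim\Delta r^\eta\le\Delta r^{H-1}$. Again by \eqref{eq:ibp},
\[
\E_u(\xi^u-\xi^{t-2r})=\int_0^1\mathcal T\big(d\,G_1(\cdot,y-\lambda d),\ d\,G_2(\cdot,y-\lambda d)\big)\,d\lambda .
\]
For $l=1,2$ the process $d\,G_l(\cdot,y-\lambda d)$ is $O(r^{\gamma+\eta-(l-1)H})$ in $L^4$. By \eqref{eq:osc} with $z=y-\lambda d$, its increments on $J$ are bounded in $L^4$ by a multiple of
\[
r^{1+\eta}r^{-lH}\tau(r)+\Delta r^\eta r^{\eta-lH}\lesssim r^{\gamma-(l-1)H}\tau(r).
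\]
So \eqref{eq:hyp} holds with $A=r^\gamma$, and
\begin{equation}\label{eq:diff}
\|\E_{t-r}(\xi^{t-r}-\xi^{t-2r})\|_2\lesssim r^\gamma e(r).
\end{equation}

\emph{Step 4: conclusion.} Since $\vartheta+\eta_0\ge\eta$, $\gamma\le1$, and $\eta\le0$ for $\mu=1$, we have
\begin{equation}\label{eq:ends}
e(\Delta)\lesssim\Delta^\gamma,\qquad e(1)=\Delta^2+\Delta^{1+\vartheta}+1_{\{\mu=1\}}\Delta^{2-2H}\lesssim\Delta^{2\gamma}+\Delta^{1+\vartheta}.
\end{equation}
The function $r^\gamma e(r)$ is a sum of positive multiples of powers of $r$. On $[\Delta,1]$ it is therefore bounded by the sum of its values at the endpoints, which is $O(\Delta^{2\gamma}+\Delta^{1+\vartheta})$. Now write
\[
\xi=(\xi-\xi^{t-\Delta})+\sum_{\text{scales }r'<r}(\xi^{t-r'}-\xi^{t-2r'})+\xi^{t-r},
\]
apply $\E_{t-r}$, and use \eqref{eq:step1}, \eqref{eq:diff} and \eqref{eq:frozen}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:bound}}

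\begin{proof}
With $\xi_j=\xi_j(f)$ we have
\[
V_n(X)-V_n(B)=\frac1{n\sigma_a}\sum_{j=1}^{n-p}\big(\Delta^{-2H}(\Delta_aY_j)^2+2\xi_j\big).
\]
By Lemma~\ref{lem:apriori} the squares contribute $O(\Delta^{2\gamma})$ in $L^2$, and $\|\xi_j\|_2\lesssim\Delta^\gamma$. Take $\vartheta=\theta$ in Lemma~\ref{lem:key}. Comparing with the endpoints by means of \eqref{eq:ends}, we find $(r/\Delta)^{1/2}e(r)\lesssim\Delta^\delta$ on $[\Delta,1]$, and $e(r_*)\lesssim\Delta^\kappa$. Therefore
\begin{equation}\label{eq:mix}
\|\E_{j\Delta-r}\xi_j\|_2\lesssim L\Delta^\kappa+\Delta^\delta(\Delta/r)^{1/2},\qquad\|\E_{j\Delta-r_*}\xi_j\|_2\lesssim L\Delta^\kappa,
\end{equation}
the first for scales $r\le j\Delta$ and the second for $j\Delta\ge1$.

Let $r_j$ be the largest scale not exceeding $j\Delta$, and put $N=n\wedge\Delta^{-1}$. We decompose
\[
\xi_j-\E_{j\Delta-r_j}\xi_j=(\xi_j-\E_{(j-1)\Delta}\xi_j)+\sum_{\text{scales }r<r_j}(\E_{j\Delta-r}\xi_j-\E_{j\Delta-2r}\xi_j).
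\]
The first terms belonging to $j$ and $j'$ are orthogonal when $|j-j'|>p$. The terms of scale $r=2^m\Delta$ are orthogonal when $|j-j'|\ge2^m$. Splitting the sum over $j$ into residue classes gives
\[
\Big\|\sum_j(\xi_j-\E_{j\Delta-r_j}\xi_j)\Big\|_2\lesssim\sqrt n\Big(\Delta^\gamma+\sum_{2^m\le N}(2^{m/2}L\Delta^\kappa+\Delta^\delta)\Big)\lesssim L\sqrt n\,\big(\Delta^\delta+\sqrt N\Delta^\kappa\big).
\]
The terms $\E_{j\Delta-r_j}\xi_j$ with $j\Delta<1$ contribute at most a multiple of $\sum_{j\le N}(L\Delta^\kappa+\Delta^\delta j^{-1/2})$, which obeys the same bound. We have shown that
\begin{equation}\label{eq:refined}
\Big\|V_n(X)-V_n(B)-\frac2{n\sigma_a}\sum_{1/\Delta\le j\le n-p}\E_{j\Delta-r_*}\xi_j\Big\|_2\lesssim\Delta^{2\gamma}+\frac L{\sqrt n}\big(\Delta^\delta+\sqrt N\Delta^\kappa\big).
\end{equation}
The second bound in \eqref{eq:mix} and $N\le n$ complete the proof.
\end{proof}

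\begin{remark}
Let $\mu=2$, and let $f$ be autonomous and globally Lipschitz but unbounded. The proof with $\theta=\beta=1$ then uses only the derivative bounds in \eqref{eq:heat} and Lemma~\ref{lem:apriori} with $q\le8$. Hence Theorem~\ref{th:bound} holds with $\kappa=2$ as soon as $\sup_t\|f(X_t)\|_8<\infty$, with a constant depending on this supremum and on the Lipschitz constant. This includes the ergodic fractional Ornstein--Uhlenbeck process.
\end{remark}

\subsection{Proof of Theorem~\ref{th:main}}

Part 1 follows from Theorems~\ref{th:fbm} and~\ref{th:bound} and Slutsky's lemma. For parts 2 and 3 we return to the original value of $\beta$ and assume $\alpha\le\alpha^*$, so that $n^{-1/2}\le\Delta^\kappa$. We shall construct drifts $f_n$ for which
\begin{equation}\label{eq:crit}
V_n(X)=V_n(B)+\Delta^\kappa\big(R_n+o_\PP(1)\big),\qquad\limsup_n\|R_n\|_2\le C_1,\qquad\liminf_n|\E R_n|\ge c_1>0 .
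\end{equation}
This excludes \eqref{eq:clt}. Indeed, \eqref{eq:clt} would force the $L^2$-bounded sequence $\Delta^{-\kappa}V_n(B)+R_n$ to converge in law to a centered variable, while its mean $\E R_n$ stays away from zero. If $\alpha<\alpha^*$, then $\Delta^{-\kappa}V_n(B)\to0$ in $L^2$, and the Paley--Zygmund inequality for $|R_n|$ gives
\begin{equation}\label{eq:PZ}
\liminf_n\PP\big(\sqrt n\,|V_n(X)|>A\big)\ge c_0:=\frac{c_1^2}{4C_1^2}\qquad\text{for every }A>0 .
\end{equation}

\begin{proof}[Proof of part 2]
We distinguish three cases, according to the term that determines $\kappa$.

\medskip
\emph{Case 1: $\kappa=2\gamma$ and $\eta=\min\{\theta,\mu-1\}$.} We use a drift that depends on time only. Put
\[
Q_n(f)=\frac1{n\sigma_a\Delta^{2H}}\sum_{j=1}^{n-p}(\Delta_aY_j)^2 .
\]
Then $V_n(X)-V_n(B)$ is Gaussian with mean $Q_n$. Its variance is at most $4n^{-1}Q_n\sum_{|i|<n}|\rho_a(i)|$, which is $Q_n\,o(n^{-1/2})$ because $\rho_a$ is square summable. Consequently
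\begin{equation}\label{eq:trend}
V_n(X)-V_n(B)=Q_n(1+o_\PP(1))\quad\text{along any sequence on which }\inf\sqrt n\,Q_n>0 .
\end{equation}
If $\eta=\theta$, choose $\omega\in(0,\pi)$ with $\hat a:=\sum_la_le^{\mathrm il\omega}\ne0$, and let $f_n(t)=\Delta^\theta\cos(\omega t/\Delta)$. Then $\Delta_aY_j=\Delta^{1+\theta}\omega^{-1}\operatorname{Im}(\hat ae^{\mathrm ij\omega})$. Otherwise $\eta=\mu-1$, which forces $\mu=1$. We then take $f_n=1$, so that $\Delta_aY_j=\Delta\sum_lla_l\ne0$. In both situations $(f_n)$ is bounded in $\CC^{\theta,\beta}$ and $\Delta^{-\kappa}Q_n(f_n)$ has a positive limit. This gives \eqref{eq:crit}.

\medskip
\emph{Case 2: $\kappa=1+\theta<2\gamma$.} We use a drift that oscillates in step with the grid. Here $\alpha\le\frac12$, so $n\Delta\to\infty$. Also $\mu>2H$, because $1<2\gamma\le2-2H$ when $\mu=1$.

We first check that the function
\[
w_a(y)=\sum_{i=0}^{p-1}k_a(y+i)c_a(y+i)=\frac12\sum_{i,l}b_ia_l|y+i-l|^{2H},\qquad0<y<1,
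\]
is not identically zero. The terms with $i=l$ add up to $\frac14y^{2H}\sum_ia_i^2$, and the others are analytic near $y=0$. This settles the case $H\ne\frac12$. For $H=\frac12$ we have $c_a'=k_a$, so $w_a'=\sum_ib_i^2>0$. Hence there is a smooth $1$-periodic $\chi$ with $|\chi|\le1$ and
\[
\Gamma:=\int k_ac_a\chi=\int_0^1w_a\chi\ne0 .
\]
With a constant $\lambda>0$ to be fixed below, let
\[
f_n(t,y)=-\lambda\sin y+\Delta^\theta\chi(t/\Delta)g(y),\qquad g(y)=\sin2y .
\]
This sequence is bounded in $\CC^{\theta,1}$, hence in $\CC^{\theta,\beta}$.

Let $t=j\Delta\ge1$. Lemma~\ref{lem:key} with $\vartheta=1$ shows that the autonomous summand contributes $O(L\Delta^{2\gamma})=o(\Delta^\kappa)$ to $\E_{t-r_*}\xi_j(f_n)$ in $L^2$. For the other summand fix $s\in J$ and put
\[
D(y)=g(y)Z-\Delta^{2H}c_a(s/\Delta-j)g'(y).
\]
We repeat the telescoping of Lemma~\ref{lem:key}, now using $|Y_s-\E_uY_s|\lesssim s-u$. First, $\|D(X_s)-D(X_s^{t-\Delta})\|_2\lesssim\Delta^{1+H}$. Next, for $u=t-r$, formula \eqref{eq:ibp} gives
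\[
\E_uD(X^u_s)=P_{v(s-u)}g(y)\,\E_uZ+P_{v(s-u)}g'(y)\big(C_u(s)-\Delta^{2H}c_a(s/\Delta-j)\big),\qquad y=\E_uX_s .
\]
The same formula holds for $\E_uD(X_s^{t-2r})$, with $y$ shifted by $O(r)$. By parts 1 and 2 of Lemma~\ref{lem:gauss},
\[
\|\E_{t-r_*}D(X_s)\|_2\lesssim\Delta^{1+H}+\sum_{\text{scales }r}\Delta^\mu r^{1+H-\mu}+\Delta^\mu\lesssim\Delta^{1+H}+\Delta^\mu=o(\Delta^{2H}).
\]
Since $\|g'(X_s)-g'(X_t)\|_2\lesssim\Delta^H$, we obtain, in $L^2$ and uniformly in $j\ge1/\Delta$,
\[
\E_{t-r_*}\xi_j(f_n)=\Delta^{1+\theta}\big(2\Gamma\,\E_{t-r_*}\cos2X_t+o(1)\big).
\]
The right-hand side of \eqref{eq:refined} is $o(\Delta^\kappa)$, because $n^{-1/2}\le\Delta^\kappa$ and $\sqrt N\Delta^\kappa\le\Delta^{1/2}$. So the expansion in \eqref{eq:crit} holds with the bounded variables
\[
R_n=\frac{4\Gamma}{n\sigma_a}\sum_{1/\Delta\le j\le n-p}\E_{j\Delta-r_*}\cos2X_{j\Delta}.
\]
It remains to bound their means from below. For $s\ge u$ put $\bar X_s=X_s-(B_s-B_u)$. Then
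\[
\frac d{ds}\cos\bar X_s=-f_n(s,X_s)\sin\bar X_s\ge\lambda\sin^2X_s-\lambda|B_s-B_u|-1 ,
\]
and therefore
\[
\frac1h\int_u^{u+h}\E\sin^2X_s\,ds\le\frac2{\lambda h}+h^H+\frac1\lambda .
\]
Choose first $h$ and then $\lambda$ so that the right-hand side is at most $\frac14$. The average of $\E\cos2X_s$ over every interval of length $h$ is then at least $\frac12$. As $n\Delta\to\infty$, it follows that $\liminf|\E R_n|\ge2|\Gamma|/\sigma_a$.

\medskip
\emph{Case 3: $\kappa=2\gamma$ and $\eta=\beta H<\min\{\theta,\mu-1\}$.} We use a drift that oscillates in space. For $H=\frac12$ the effect is the classical reduction of diffusivity by a periodic potential \cite{LJ}. With $\omega$ to be fixed below, let
\[
f_n(y)=\Delta^{\beta H}\sin(\omega\Delta^{-H}y).
\]
Directly from the definitions, $|f_n|_\beta$ is bounded. We pass to the rescaled process $\Delta^{-H}X_{\Delta s}$ and keep the names $X,Y,B$. The mesh is now $1$, and the drift is $\varepsilon\sin\omega y$ with $\varepsilon=\Delta^\gamma$. We have
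\[
V_n(X)-V_n(B)=\frac1{n\sigma_a}\sum_jD_j,\qquad D_j=(\Delta_aY_j)^2+2Z\Delta_aY_j,\qquad\|D_j\|_2\lesssim\varepsilon .
\]
Let $\ell=\lceil(\log n)^{1/H}\rceil$. The variables $D_j-\E_{j-\ell}D_j$, $j\ge\ell$, are orthogonal when their indices differ by at least $\ell+p$. Together with the terms $j<\ell$ they contribute $O(\varepsilon\sqrt{\ell/n})=o(\varepsilon^2)$ in $L^2$.

Fix $j\ge\ell$, and put $u=j-\ell$ and $N_s=\omega(X_u+B_s-B_u)$. For $u\le s\le j+p$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\sin\omega X_s=\sin N_s+\varepsilon\omega\cos N_s\int_u^s\sin N_w\,dw+O(\varepsilon^2\ell^2).
\end{equation}
Up to an error $O(\varepsilon^3\ell^2)$ in $L^2$, the variable $D_j$ thus equals
\[
2\varepsilon Z\int k(s)\sin N_s\,ds+\varepsilon^2\Big(\int k(s)\sin N_s\,ds\Big)^2+2\varepsilon^2\omega Z\int k(s)\int_u^s\cos N_s\sin N_w\,dw\,ds .
\]
We turn the products of trigonometric functions into sums. If $U$ is one of $N_s$ and $N_s\pm N_w$, then $(U-\E_uU,Z-\E_uZ)$ is Gaussian and independent of $\F_u$, whence
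\begin{equation}\label{eq:char}
\|\E_ue^{\mathrm iU}\|_2+\|\E_u[Ze^{\mathrm iU}]\|_2\lesssim\exp\big(-\tfrac14\Var(U\mid\F_u)\big).
\end{equation}
Since $K\ge0$, the conditional variances of $N_s$ and $N_s+N_w$ are at least $\omega^2v(\ell)\gtrsim\log^2n$ for $s\ge j$. The terms with these phases are therefore smaller than any power of $1/n$. We get $\E_uD_j=\varepsilon^2(\E_u\Theta_j+o(1))$ in $L^2$, uniformly in $j$, where
\[
\Theta_j=\frac12\iint k(s)k(w)\cos\omega(B_s-B_w)\,dw\,ds-\omega Z\int k(s)\int_u^s\sin\omega(B_s-B_w)\,dw\,ds .
\]
We have $\Var(B_s-B_w\mid\F_u)\ge v(s-w)$ for $u\le w\le s$. By \eqref{eq:char}, $\|\E_u\Theta_j\|_2$ is therefore bounded in $n$ and $j$. So the first two requirements of \eqref{eq:crit} hold with $R_n=(n\sigma_a)^{-1}\sum_{j\ge\ell}\E_{j-\ell}\Theta_j$.

The mean $\E\Theta_j$ does not depend on $j$. By Gaussian integration by parts and \eqref{eq:cov}, it converges as $n\to\infty$ to
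\[
\Lambda(\omega)=\int_0^\infty e^{-\omega^2y^{2H}/2}\big(S_1(y)-\omega^2S_2(y)\big)dy,
\]
where
\[
S_1(y)=\int k_a(s)k_a(s-y)\,ds,\qquad S_2(y)=\int k_a(s)\big(c_a(s)-c_a(s-y)\big)ds=\sum_ia_i\int_{i-y}^ic_a .
\]
Both functions have polynomial growth. As $y\downarrow0$ we have $S_1(y)\to\int k_a^2$ and $S_2(y)/y\to\sigma_a$. With $I_l=\int_0^\infty y^le^{-y^{2H}/2}dy$ it follows that, as $\omega\to\infty$,
\[
\Lambda(\omega)=\Big(I_0\int k_a^2+o(1)\Big)\omega^{-1/H}-\big(I_1\sigma_a+o(1)\big)\omega^{2-2/H}.
\]
For $H\ne\frac12$ the two powers differ. For $H=\frac12$ we have $\int k_a^2=\sigma_a$, $I_0=2$ and $I_1=4$. In all cases $\Lambda(\omega)\ne0$ for large $\omega$, and such a choice gives \eqref{eq:crit}.
\end{proof}

\begin{proof}[Proof of part 3]
Let $\alpha<\alpha^*$. We combine the drifts just constructed into a single one.

\medskip
\emph{Case 1.} Consider the Banach space of continuous functions of time with finite norm $\|\cdot\|_{\theta,1}$. The maps $f\mapsto n^{1/4}Q_n(f)^{1/2}$ are continuous seminorms on it, and we have seen that their norms are unbounded. The Banach--Steinhaus theorem provides an $f$ with $\limsup\sqrt n\,Q_n(f)=\infty$, and \eqref{eq:trend} applies along a subsequence.

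\medskip
\emph{Cases 2 and 3 with $\alpha<1$.} This covers Case 2 entirely. Fix $T>0$ and a ball of $\CC^{\theta,\beta}$. We claim that \eqref{eq:crit}, and hence \eqref{eq:PZ}, holds with unchanged $c_1,C_1$, uniformly over the drifts in this ball that are regular on $[0,n\Delta]$ and coincide with $f_n$ on $[T,n\Delta]$. Indeed, the computations for the index $j$ used the form of the drift only on $[j\Delta-1,(j+p)\Delta]$. The indices with $j\Delta\le T+1$ make up a fraction $O(n^{\alpha-1})$ of all indices. They contribute $o(\Delta^\kappa)$, by \eqref{eq:mix} in Case 2, and by Theorem~\ref{th:bound} applied to this initial stretch in Case 3.

We can therefore choose inductively $n_l$, with $T_l:=n_l^{1-\alpha}>T_{l-1}+2$ and $T_0=0$, such that
\begin{equation}\label{eq:hump}
\PP\big(\sqrt{n_l}\,|V_{n_l}(X)|>l\big)>c_0/2
\end{equation}
for every such drift that equals $f_{n_l}$ on $[T_{l-1}+1,T_l]$. Let $f=f_{n_l}$ on these intervals, $f=f_{n_1}$ on $[0,1]$, and $f=(T_l+1-t)f_{n_l}+(t-T_l)f_{n_{l+1}}$ on $[T_l,T_l+1]$. The norm of $f$ is at most an absolute multiple of $\sup_n\|f_n\|_{\theta,\beta}$, so the ball could be fixed in advance. Thus \eqref{eq:hump} holds for $f$ and all $l$.

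For $(\theta,\beta)=(0,1)$ only Cases 1 and 2 occur, and the drifts obtained so far then belong to $C_b^{0,1}$.

\medskip
\emph{Case 3 with $\alpha\ge1$.} Choose $\beta'>\beta$ such that $\beta'H<\min\{\theta,\mu-1\}$ and $4\alpha(1-H+\beta'H)<1$. Construct $f_n$, $\varepsilon$ and $\kappa$ with $\beta'$ in place of $\beta$. Then $|f_n|_\beta\to0$ and $\Delta\le\varepsilon^4$.

We claim that \eqref{eq:crit} holds, with the same $R_n$, for the drifts $f_0+f_n$, where $f_0\in C_b^\infty(\R)$ is arbitrary and fixed. After rescaling, the additional drift is $\bar f(y)=\Delta^{1-H}f_0(\Delta^Hy)$. It satisfies $|\bar f|\lesssim\Delta^{1-H}$ and $|\bar f'|\lesssim\Delta$. Add $\omega\bar f(X_u)(s-u)$ to $N_s$. Then \eqref{eq:taylor} remains true, with the error measured in $L^4$, and \eqref{eq:char} is unchanged. The phase $N_s-N_w$ differs from $\omega(B_s-B_w)$ by $O(\Delta^{1-H}\ell)$, which changes $\Theta_j$ by $o(1)$ in $L^2$. Finally, $\Delta_aY_j$ has the additional summand
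\[
\int k(s)\bar f(X_s)\,ds=\bar f(X_j)\int k_a+O(\Delta)\qquad\text{in }L^4 .
\]
It is negligible if $\mu=2$. If $\mu=1$, then $\beta'<0$ and $\Delta^{1-H}=o(\varepsilon)$, so only $n^{-1}\sum_j\bar f(X_j)\Delta_aB_j$ remains to be bounded. For a primitive $G$ of $\bar f$,
\[
\bar f(X_j)\Delta_aB_j=\sum_ia_iG(X_{j+i})-\bar f(X_j)\Delta_aY_j+O(\Delta)\qquad\text{in }L^2 .
\]
The first term telescopes in $j$, and its sum is $O(\Delta^{1-H}(n^H+n\varepsilon))$ in $L^2$. The average is thus $O(\Delta^{1-H}n^{H-1}+\Delta^{1-H}\varepsilon+\Delta)$. This is $o(\varepsilon^2)$, because $H<\frac34$ gives $\Delta^{1-H}n^{H-1}\le n^{2H-2}=o(n^{-1/2})$. The claim follows.

We return to the original time scale, where all observations lie in $[0,1]$. Let $X^0$ and $X$ be solutions with the drifts $f_0$ and $f_0+g$ and the same noise, where $|g|_\beta\le1$. Then
\[
\sup_{s\le1}\|X_s-X_s^0\|_2\le C(f_0)\,|g|_\beta .
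\]
For $\beta\ge0$ this is Gronwall's lemma. For $\beta<0$ it follows from Gronwall's lemma and \eqref{eq:occ} for the regularized drifts, and then from Fatou's lemma. So a strict inequality \eqref{eq:hump} that holds for $f_0$ persists in a $|\cdot|_\beta$-neighborhood of $f_0$.

By the claim and \eqref{eq:PZ}, we can choose $n_l$ inductively so that \eqref{eq:hump} holds for $f_{n_1}+\dots+f_{n_l}$. We also make $|f_{n_l}|_\beta$ decrease so fast that $f=\sum_lf_{n_l}$ converges and lies in all the corresponding neighborhoods. Then \eqref{eq:hump} holds for $f$ and all $l$.
\end{proof}

\section{Estimation of the Hurst index}\label{sec:est}

We allow an unknown noise level $\sigma>0$ and consider
\begin{equation}\label{eq:sigma}
X_t=x+\int_0^tf(s,X_s)\,ds+\sigma B^H_t .
\end{equation}
Let $a^{(2)}=(a_0,0,a_1,0,\dots,a_p)$ be the dilated filter, which has the same order as $a$. With $U_n(a)=\frac1n\sum_{j=1}^{n-p}(\Delta_aX_j)^2$, the ratio estimator of \cite{IL,Coe,GIST} is
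\[
\hat H_n=\frac12\log_2\frac{U_n(a^{(2)})}{U_n(a)} .
\]
Let $\Sigma$ be the limiting covariance matrix of Theorem~\ref{th:fbm} for the pair $(a,a^{(2)})$.

\begin{theorem}\label{th:est}
Under the assumptions of Theorem~\ref{th:main}, let $X$ solve \eqref{eq:sigma} with $f\in\CC^{\theta,\beta}$. For every $\alpha>0$,
\[
\hat H_n-H=O_\PP\big(n^{-1/2}+n^{-\alpha\kappa}\log n\big).
\]
If $\alpha>\alpha^*$, then
\[
\sqrt n\,(\hat H_n-H)\stackrel{(d)}{\to}N\Big(0,\frac{\Sigma_{11}-2\Sigma_{12}+\Sigma_{22}}{(2\log2)^2}\Big).
\]
\end{theorem}

\begin{proof}
The process $X/\sigma$ solves \eqref{eq:sde} with the drift $f(t,\sigma y)/\sigma$, which belongs to $\CC^{\theta,\beta}$. So we may assume $\sigma=1$. Since $\sigma_{a^{(2)}}=2^{2H}\sigma_a$,
\[
2\log2\cdot(\hat H_n-H)=\log\Big(1-\frac{2p}n+V(a^{(2)},n,\Delta,X)\Big)-\log\Big(1-\frac pn+V(a,n,\Delta,X)\Big).
\]
By Theorems~\ref{th:fbm} and~\ref{th:bound}, both variations are $O_\PP(n^{-1/2}+n^{-\alpha\kappa}\log n)$. For $\alpha>\alpha^*$ they differ from those of $B$ by $o_\PP(n^{-1/2})$. The joint convergence in Theorem~\ref{th:fbm} and the delta method finish the proof.
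\end{proof}

In particular, take $a=(1,-2,1)$ and a bounded drift that is Lipschitz in time and space. Then every $\alpha>\frac14$ gives asymptotic normality for all $H\in(0,1)$, so the mesh can be chosen without prior knowledge of $H$.

\section{Appendix: The a priori estimate for distributional drifts}

We prove Lemma~\ref{lem:apriori} for $\beta<0$ by the stochastic sewing argument of \cite{Le,ART,GG}. Here $-\frac12<\eta=\beta H<0$. For a regular $g$ and $0<h\le p+1$ put
\[
A_g(h)=\sup_{0\le u<s\le u+h}(s-u)^{-\eta}\|\E_ug(s,X_s)\|_\infty,\qquad I_{u,s}=\int_u^sg(w,X_w)\,dw .
\]
The number $A_g(h)$ is finite because $g$ is bounded.

Let $s-u\le h$. Divide $[u,s]$ into $2^m$ equal intervals $[w_i,w_{i+1}]$ with midpoints $w_i'$, and put $S_m=\sum_i\E_{w_i}I_{w_i,w_{i+1}}$. Then $|S_0|\le2A_g(h)(s-u)^{1+\eta}$. Moreover $S_m\to I_{u,s}$ in $L^2$, since the difference is a sum of $2^m$ martingale differences of size $O(2^{-m})$. Finally,
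\[
S_{m+1}-S_m=\sum_i(\E_{w_i'}-\E_{w_i})I_{w_i',w_{i+1}}
\]
is a sum of $2^m$ martingale differences bounded by $4A_g(h)(2^{-m}(s-u))^{1+\eta}$. We apply the conditional Burkholder inequality and sum over $m$, which is possible since $1+\eta>\frac12$. This gives
\begin{equation}\label{eq:sew}
(\E_u|I_{u,s}|^q)^{1/q}\lesssim A_g(h)(s-u)^{1+\eta}\qquad\text{a.s.}
\end{equation}

Next put $h_i=2^{-i}(s-u)$ and $u_i=s-h_i$. By the continuity of $g$ in space,
\[
\E_ug(s,X_s)=\E_ug(s,x+B_s+Y_u)+\sum_{i\ge0}\E_u\big[g(s,x+B_s+Y_{u_{i+1}})-g(s,x+B_s+Y_{u_i})\big].
\]
By \eqref{eq:heat} the first term is $O(\|g\|_{0,\beta}(s-u)^\eta)$. Condition the $i$-th summand on $\F_{u_{i+1}}$, and use \eqref{eq:heat} and \eqref{eq:sew} for $f$. The summand is then bounded by a multiple of
\[
\|g\|_{0,\beta}\,h_i^{\eta-H}\,\E_u|Y_{u_{i+1}}-Y_{u_i}|\lesssim\|g\|_{0,\beta}\,A_f(h)\,h_i^{\gamma+\eta}.
\]
Since $\gamma+\eta>0$, we obtain $A_g(h)\lesssim\|g\|_{0,\beta}(1+h^\gamma A_f(h))$, with a constant independent of $h$.

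Take $g=f$, and choose $h$ small in terms of the bound on $\|f\|_{0,\beta}$. This yields $A_f(h)\lesssim1$, and hence $A_g(h)\lesssim\|g\|_{0,\beta}$ for every regular $g$. For $s-u>h$ we condition first on $\F_{s-h}$, which gives $A_g(p+1)\lesssim\|g\|_{0,\beta}$. Together with \eqref{eq:sew}, this shows that for $0\le u<s\le u+p+1$,
\begin{equation}\label{eq:occ}
\|\E_ug(s,X_s)\|_\infty\lesssim\|g\|_{0,\beta}(s-u)^\eta,\qquad\Big\|\int_u^sg(w,X_w)\,dw\Big\|_q\lesssim\|g\|_{0,\beta}(s-u)^{1+\eta}.
\end{equation}
All assertions of Lemma~\ref{lem:apriori} follow from \eqref{eq:occ} with $g=f$. \qed

\begin{thebibliography}{99}

\bibitem{ART} L. Anzeletti, A. Richard and E. Tanr\'e, Regularisation by fractional noise for one-dimensional differential equations with distributional drift. \emph{Electron. J. Probab.} 28 (2023); arXiv:2112.05685.

\bibitem{BL} C. Berzin and J. R. Le\'on, Estimation in models driven by fractional Brownian motion. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44 (2008), 191--213.

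\bibitem{BI} A. Brouste and S. M. Iacus, Parameter estimation for the discretely observed fractional Ornstein--Uhlenbeck process and the Yuima R package. arXiv:1112.3777.

\bibitem{CG} R. Catellier and M. Gubinelli, Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.} 126 (2016).

\bibitem{Coe} J.-F. Coeurjolly, Estimating the parameters of a fractional Brownian motion by discrete variations of its sample paths. \emph{Stat. Inference Stoch. Process.} 4 (2001), 199--227.

\bibitem{FZ} D. Florens-Zmirou, Approximate discrete-time schemes for statistics of diffusion processes. \emph{Statistics} 20 (1989).

\bibitem{GIST} J. Gairing, P. Imkeller, R. Shevchenko and C. Tudor, Hurst index estimation in stochastic differential equations driven by fractional Brownian motion. arXiv:1903.02364.

\bibitem{GG} L. Galeati and M. Gerencs\'er, Solution theory of fractional SDEs in complete subcritical regimes. arXiv:2207.03475.

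\bibitem{Ger} M. Gerencs\'er, Regularisation by regular noise. \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 11 (2023).

\bibitem{IL} J. Istas and G. Lang, Quadratic variations and estimation of the local H\"older index of a Gaussian process. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 33 (1997), 407--436.

\bibitem{Kes} M. Kessler, Estimation of an ergodic diffusion from discrete observations. \emph{Scand. J. Statist.} 24 (1997), 211--229.

\bibitem{KS} K. Kubilius and V. Skorniakov, On some estimators of the Hurst index of the solution of SDE driven by a fractional Brownian motion. arXiv:1507.07180.

\bibitem{Le} K. L\^e, A stochastic sewing lemma and applications. \emph{Electron. J. Probab.} 25 (2020).

\bibitem{LJ} S. Lifson and J. L. Jackson, On the self-diffusion of ions in a polyelectrolyte solution. \emph{J. Chem. Phys.} 36 (1962).

\bibitem{LT} Y. Liu and S. Tindel, Discrete rough paths and limit theorems. arXiv:1707.01783.

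\bibitem{LW} Y. Liu and X. Wang, Power variations and limit theorems for stochastic processes controlled by fractional Brownian motions. arXiv:2309.03629.

\bibitem{McL} D. L. McLeish, A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3 (1975).

\bibitem{Yam} H. Yamagishi, Asymptotic expansion of a Hurst index estimator for a stochastic differential equation driven by fBm. arXiv:2407.02254.

\end{thebibliography}

\end{document}
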